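# THE PRICE OF CERTIFYING A ROUTE AFTER DELETION AND RECALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An expert that passes a deletion test need not be useful in the deployed predictor, because other experts are then deleted and the conformal threshold moves. We ask what it costs to certify the final object: a pruned route whose prediction sets cannot be made smaller on average, at the same coverage, by any further deletion. For $M$ experts, $J$ cells, top-$q$ routing and $n$ certification labels, we determine the minimax cost in set size up to logarithmic factors. With bounded score densities it is $\min\{1,MJ/\sqrt n\}$, even for $q=1$. Certification therefore needs quadratically many labels in $MJ$, although linearly many suffice to learn a nearly best pruning. For $s$-Hölder densities the cost decreases until $s=1/2$, where it settles at $\min\{1,\sqrt{qMJ/n}\}$. The procedure attaining these rates is valid without any density assumption and adapts to how often each expert is used.

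## 1 INTRODUCTION

Deletion tests compare a model with a copy that lacks one component. Acting on many such tests at once produces a model that none of them examined. ROUTECP (Anonymous, 2027) is a clear instance. It tests each expert in each cell of a target partition, using a surrogate loss at a reference threshold. It then deletes all experts that fail, renormalizes the others, and calibrates a new threshold. Its authors note that the guarantee concerns single deletions from the original route, and they leave the resulting loss of efficiency, $\varepsilon_{\rm cert}$, unbounded. We ask: *how large must $\varepsilon_{\rm cert}$ be if the certificate is to hold for the route that is deployed, in terms of its recalibrated set size?*

Deletion contrasts for a fixed predictor appear in leave-one-covariate-out inference (Lei et al., 2018), and Learn then Test certifies risk constraints over a fixed list of configurations (Angelopoulos et al., 2021). Recent pruning work studies interactions among experts (Tseng et al., 2026) and bounds excess cost within a fixed candidate pool (Ye and Zhang, 2026). Conformal model selection finds nearly the smallest sets in a finite family (Yang and Kuchibhotla, 2025; Liang et al., 2024), and multi-group learning competes with benchmarks on many cells (Tosh and Hsu, 2022; Zhang et al., 2026). Both allow positive slack, which can exceed the entire effect of an expert on a cell. Reusable holdouts answer adaptively chosen queries to a prescribed accuracy (Dwork et al., 2015; Gribelyuk et al., 2026). To our knowledge, none of these results determines the cost of an exact deletion certificate for conformal risk. Uniform convergence over all prunings gives only $(MJ)^{3/2}/\sqrt n$.

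We make three contributions. First, we give a procedure that certifies the deployed route against all joint deletions and prove an oracle inequality for it. Second, we prove matching lower bounds, which hold even for single deletions and a known input distribution. They locate a transition at smoothness $1/2$, below which recalibration dominates the cost. Third, we show that randomly perturbing the scores restores a linear dependence on $MJ$ at any fixed accuracy.

The procedure uses penalized minimization in the manner of Ekeland (1974). Its shrinking steps on fresh samples are related to recursive regularization and iterative localization (Allen-Zhu, 2018; Feldman et al., 2020). The local treatment of quantile error goes back to Bahadur (1966), and the lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009).

## 2 DEPLOYED ROUTES AND THE PRICE OF SOUNDNESS

We condition on the fitted experts, router and partition, and index the $D=MJ$ expert-cell pairs by $[D]$. An input $x$ proposes a set $I(x)\subseteq[D]$ of at most $q\le M$ pairs, namely its selected experts together with its cell. Write $\Pi$ for the law of $I(X)$ and $p_a=P\{a\in I(X)\}$, so that $\sum_ap_a\le q$.

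A *mask* $A\subseteq[D]$ lists the retained pairs. After deletion and renormalization, label $c\in[C]$ has a nonconformity score $V_A(x,c)$. We use only one property of the architecture: this score depends on $A$ through $A\cap I(x)$. The empty mask gives target-only prediction. Define coverage and normalized set size at threshold $t$ by

$$F_A(t)=P\{V_A(X,Y)\le t\},\qquad S_A(t)=\frac1C\sum_{c=1}^CP\{V_A(X,c)\le t\}.$$

Throughout, each $F_A$ is continuous. The size at coverage $v$ and the conformal risk are

$$Q_A(v)=S_A\{F_A^{-1}(v)\},\qquad R(A)=Q_A(v_0),\qquad v_0=1-\alpha .$$

Thus $C\,R(A)$ is the risk $\mathcal R_\alpha$ of ROUTECP, and $\varepsilon_{\rm cert}=C\,[R(\hat A)-R([D])]_+$ for a deployed mask $\hat A$.

Call $A$ **sound** if $R(A)\le R(B)$ for every $B\subseteq A$. Taking $B=\emptyset$ excludes negative transfer. Other choices of $B$ exclude any gain from removing an expert, a whole source, or all transfer on a cell. The empty mask is always sound, so the issue is how much efficiency a sound mask must give up.

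**Assumption 1.** For given $K\ge1$ and $s\in[0,1]$, there is an interval $\mathcal T=[t_-,t_+]$ such that, for every mask $A$:

1. $F_A(t_-)\le v_0-1/K$, $F_A(t_+)\ge v_0+1/K$, and $F_A'\ge1/K$ on $\mathcal T$.
2. Conditionally on each value of $I(X)$, the coverage and size functions have continuous derivatives on $\mathcal T$. Each such derivative $f$ satisfies $f\le K$ and $|f(t)-f(u)|\le K|t-u|^s$.

For $s=0$ the last inequality is automatic. That case is a version of the density and margin conditions of ROUTECP, imposed on all masks and proposals.

Fix $\delta\in(0,1/10]$. A procedure knows the score functions, observes $n$ i.i.d. labeled examples, and returns a mask $\hat A$. It may be randomized. The **price** $\varepsilon_n^*(\Pi)$ is the infimum of all $\varepsilon\ge0$ for which some procedure satisfies

$$P\{\hat A\text{ is sound and }R(\hat A)\le R([D])+\varepsilon\}\ge1-\delta \tag{2.1}$$

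in every model with proposal law $\Pi$ that obeys Assumption 1. Our results are expressed through

$$\omega_\theta(p)=\underbrace{\min\{p,\theta\sqrt p\}}_{\text{sampling}}+\underbrace{\min\{\theta p^s,p\theta^s\}}_{\text{recalibration}},\qquad \Omega_n(\Pi)=\sum_{a=1}^D\omega_{1/\sqrt n}(p_a). \tag{2.2}$$

The function $\omega_\theta$ is nondecreasing, concave and zero at zero. It satisfies $\omega_{\lambda\theta}\le\lambda\omega_\theta$ for $\lambda\ge1$. The symbol $\lesssim$ hides universal constants, and $\lesssim_K$ hides constants depending only on $K$.

## 3 CERTIFICATION BY SUCCESSIVE AUDITS

Set

$$L=\log(eDn/\delta),\qquad k=\lceil\log_2(Dn)\rceil+3,\qquad m=\Big\lfloor\frac n{k+1}\Big\rfloor,\qquad \vartheta=\sqrt{L/m}.$$

Split the certification sample into folds $0,\dots,k$ of size $m$. If $m=0$, return the empty mask. Fold $0$ gives proposal frequencies $\hat p_a$. We keep the pairs in $A_1=\{a:\hat p_a\ge12\vartheta^2\}$ and put $\tilde p_a=\min\{1,3\hat p_a\}$. For $H\subseteq A_1$, define

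$$\rho(H)=\vartheta\sum_{a\in H}\sqrt{\tilde p_a},\qquad w(H)=c_K\sum_{a\in H}\omega_\vartheta(\tilde p_a),$$

where $c_K$ is the constant in Lemma A.4.

An *audit* of a mask $A$ uses one fresh fold to bound $R(B)-R(A)$ from below for every $B\subsetneq A$. Let $\hat F$ and $\hat S$ be the empirical functions on that fold. For $G\in\{F,S\}$, set

$$b^G(t,u)=c_1\big\{\rho(A\setminus B)+\vartheta\,|\hat G_A(u)-\hat G_A(t)|^{1/2}\big\},$$

where $c_1$ is the universal constant in Lemma A.2. A pair of thresholds $(t,u)$ is *feasible* if

$$|\hat F_A(t)-v_0|\le(c_1+1)\vartheta,\qquad|\hat F_B(u)-\hat F_A(t)|\le b^F(t,u).$$

The audit reports $\Gamma(A,A)=0$ and

$$\Gamma(A,B)=\inf_{(t,u)\text{ feasible}}\big\{\hat S_B(u)-\hat S_A(t)-b^S(t,u)\big\}. \tag{3.1}$$

The second constraint asks the two masks to have nearly equal coverage. When they seldom differ, this can be checked much more precisely than either coverage can be estimated.

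Acting on an audit changes the mask, which then needs another audit. Done naively, this can take $D$ rounds. We instead reward deletion generously at first and lower the reward in each round. The survivors of one round then have room to spare in the next, and the deleted weight halves each time.

**Algorithm 1** Successive audits and calibration

1. Compute $A_1$ and $w$ from fold $0$.
2. For $r=1,\dots,k$, audit $A_r$ on fold $r$ and choose
$$A_{r+1}\in\arg\min_{B\subseteq A_r}\big\{\Gamma_r(A_r,B)-\kappa_r\,w(A_r\setminus B)\big\},\qquad\kappa_r=3(k-r).$$
If $A_{r+1}=A_r$, set $\hat A=A_r$ and leave the loop.
3. If the loop ends without this equality, set $\hat A=\emptyset$.
4. Freeze $\hat A$ and form the split conformal set $\hat C_{\hat A}$ on a separate calibration sample.

## 4 THEORETICAL PROPERTIES

**Theorem 4.1.** *Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 is sound and*

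$$R(\hat A)-\min_{B\subseteq[D]}R(B)\lesssim_KL^2\,\Omega_n(\Pi).$$

The algorithm does not know $\Pi$. Each pair is charged according to its own proposal probability, although the certificate covers all $2^{|\hat A|}$ joint deletions. In particular, the theorem bounds $\varepsilon_{\rm cert}$ without assuming that useful experts have large effects.

**Theorem 4.2.** *Let $\alpha\le1/6$ and $K\ge5/\alpha$, and define*

$$\Psi=\min\Big\{1,\ \sqrt{\frac{qD}n}+\min\Big(\frac{q^sD^{1-s}}{\sqrt n},\ \frac q{n^{s/2}}\Big)\Big\}.$$

*Then*

$$\alpha\Psi\ \lesssim\ \sup_\Pi\varepsilon_n^*(\Pi)\ \lesssim_K\ L^2\Psi .$$

*Moreover, for every individual proposal law $\Pi$,*

$$\frac{\alpha\,\Omega_n(\Pi)}{q\log(eD)}\ \lesssim\ \varepsilon_n^*(\Pi)\ \lesssim_K\ L^2\,\Omega_n(\Pi).$$

*The lower bounds hold for binary labels and scores $1-p_y(x)$. They persist if the law of $X$ is known and soundness is required only against deletion of a single pair.*

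Up to logarithmic factors and truncation at one, the worst-case price is as follows.

| Score densities | Price |
|---|---|
| Bounded ($s=0$) | $MJ/\sqrt n$ |
| $0<s<1/2$, with $n\ge(MJ/q)^2$ | $q^s(MJ)^{1-s}/\sqrt n$ |
| $s\ge1/2$ | $\sqrt{qMJ/n}$ |

For comparison, Lemma A.1 and a union bound estimate all $2^D$ risks to accuracy $O_K(\sqrt{(D+L)/n})$. Learning a mask within $\varepsilon$ of the best thus takes about $D/\varepsilon^2$ labels. With bounded densities, obtaining a sound one takes about $D^2/\varepsilon^2$.

The transition has a simple explanation. Coverage is exchanged for size at the rate $S_A'/F_A'$, which plays the role of the Neyman–Pearson multiplier in set-valued classification (Sadinle et al., 2019). Deleting a pair of mass $p$ can move the threshold by order $p$, and hence change this rate by order $p^s$. The threshold is known only to within $n^{-1/2}$, so an error of order $p^s/\sqrt n$ survives in the comparison. It exceeds the pair's own sampling error $\sqrt{p/n}$ exactly when $s<1/2$.

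The validity of the certificate does not rely on $s$ or $K$ being specified correctly.

**Proposition 4.3.** *Without Assumption 1, with probability at least $1-\delta$,*

$$Q_{\hat A}(v)\le Q_B(v)\quad\text{for all }B\subseteq\hat A\text{ and all }v\in(0,1)\text{ with }|v-v_0|\le\vartheta .$$

*On this event, with $n_{\rm cal}\ge n$ independent calibration examples,*

$$\mathbb E|\hat C_{\hat A}(X)|\le\mathbb E|\hat C_B(X)|+C\delta^2/n^2\quad\text{for all }B\subseteq\hat A,$$

*where the expectations are over calibration and test data. Marginal coverage is at least $1-\alpha$ whether or not the event occurs.*

One can also create smoothness. Add $\sigma U$ to every score at an input, where $U$ is an independent uniform variable on $[0,1]$, and let $R^\sigma$ be the resulting risk.

**Proposition 4.4.** *Suppose Assumption 1 holds with $s=0$, and $\sigma=\sqrt q\,n^{-1/4}\le1/(2K^2)$. With a modified weight $w$, Algorithm 1 applied to the perturbed scores returns, with probability at least $1-\delta$, a mask that is sound for $R^\sigma$ and satisfies*

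$$R^\sigma(\hat A)-\min_BR(B)\lesssim_KL^2\big\{\sqrt{qD/n}+\sqrt q\,n^{-1/4}\big\}.$$

Up to logarithms, $qD/\varepsilon^2+q^2/\varepsilon^4$ labels then suffice. This is consistent with Theorem 4.2, because the certified predictor is now the perturbed one.

## 5 CONCLUDING REMARKS

A deletion certificate can be made to describe the predictor that is actually deployed. Its price depends on recalibration, which couples cells that share no inputs, and this coupling dominates the worst-case rate below smoothness $1/2$. Our bounds leave logarithmic gaps, and the lower bound for an individual proposal law also loses a factor of $q$. The lower bounds concern population conformal risk and masks that are fixed at deployment. Algorithm 1 searches over masks and has unoptimized constants, so we claim statistical rates only.

## APPENDIX

## A THEORETICAL DETAILS AND PROOFS

### A.1 AUXILIARY BOUNDS

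We use Bernstein's inequality in the following form. The average of $m$ i.i.d. variables in $[0,1]$ with mean $\mu$ is within $\sqrt{2\mu x/m}+x/m$ of $\mu$, except with probability $2e^{-x}$.

**Lemma A.1.** *Let $g:\mathbb R\to[0,1]$ be a random nondecreasing right-continuous function with $g(-\infty)=0$. Let $G=\mathbb Eg$, let $\hat G$ average $m$ independent copies, and put $\xi=\hat G-G$. For $x\ge1$, except with probability $16m^2e^{-x}$,*

$$|\xi(u)-\xi(t)|\lesssim\sqrt{\{G(u)-G(t)\}x/m}+x/m\qquad\text{for all }-\infty\le t\le u<\infty .$$

*Proof.* Let $\tau_i=\inf\{t:G(t)\ge i/m\}$ for $1\le i\le m$. The variables $0$, $g(\infty)$, $g(\tau_i)$ and $g(\tau_i-)$ form an ordered family with at most $2m+2$ members. Every $g(t)$ lies between two members whose means differ by at most $1/m$. Apply Bernstein's inequality to the at most $8m^2$ nonnegative differences of members. Each $g(u)-g(t)$ lies between two such differences, possibly zero, whose means are within $2/m$ of its own. □

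For the rest of this subsection, fix a nonempty mask $A$ and numbers $\tilde p_a\in[\max(p_a,\vartheta^2),1]$ for $a\in A$, all independent of the auditing fold. Write $\xi_B^G=\hat G_B-G_B$. Note that $\rho(H)\ge\vartheta^2$ for nonempty $H$.

**Lemma A.2.** *There is a universal $c_1$ such that, except with probability $e^{-2L}$, we have $\|\xi_A^F\|_\infty\le c_1\vartheta$ and*

$$|\xi_B^G(u)-\xi_A^G(t)|\le b^G(t,u)\lesssim\rho(A\setminus B)+\vartheta|G_A(u)-G_A(t)|^{1/2} \tag{A.1}$$

*for all $B\subsetneq A$, all $t,u\in\mathbb R$ and $G\in\{F,S\}$.*

*Proof.* Apply Lemma A.1 to $F_A$ and $S_A$ with $x=12L$. This gives the first claim and

$$|\xi_A^G(u)-\xi_A^G(t)|\lesssim\vartheta\sqrt d+\vartheta^2,\qquad d=|G_A(u)-G_A(t)|.$$

It follows that the empirical increment $\hat d$ obeys $|\sqrt{\hat d}-\sqrt d|\lesssim\vartheta$. It therefore suffices to prove

$$\|\xi_B^G-\xi_A^G\|_\infty\lesssim\rho(H),\qquad H=A\setminus B. \tag{A.2}$$

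We delete frequent pairs first. For $i\ge0$, let $H_i=\{a\in H:4^{-i-1}<\tilde p_a\le4^{-i}\}$ and $N_i=|H_{\le i}|$. For nonempty $H_i$, the masks $A\setminus H_{<i}$ and $A\setminus H_{\le i}$ give identical scores outside the event $E_i=\{I(X)\cap H_i\ne\emptyset\}$. This event has probability at most $N_i4^{-i}$.

For each of the two masks, apply Lemma A.1 to the per-observation function multiplied by $\mathbf 1_{E_i}$, with $t=-\infty$ and $x=12N_iL$. Since $\vartheta\le2^{-i}$, this step changes $\xi^G$ uniformly by at most a constant times

$$N_i(\vartheta2^{-i}+\vartheta^2)\le2N_i\vartheta2^{-i}.$$

The step is determined by the set $H_{\le i}$, and there are at most $D^N$ sets of size $N$. Using $m,D\le e^L$ and $e^L\ge27$, the total failure probability is at most

$$32m^2e^{-12L}+\sum_{N\ge1}64m^2D^Ne^{-12NL}\le e^{-2L}.$$

Finally, $\sum_iN_i2^{-i}=2\sum_i|H_i|2^{-i}\le4\sum_{a\in H}\sqrt{\tilde p_a}$, which proves (A.2). □

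The next lemma measures how a deletion contrast varies with the coverage level. Put $\mathcal V=(v_0-1/K,v_0+1/K)$ and $\varpi(x)=x^s$.

**Lemma A.3.** *Under Assumption 1, each $Q_B$ is $K^2$-Lipschitz on $\mathcal V$. Suppose $B\subseteq A$ and $P\{I(X)\cap(A\setminus B)\ne\emptyset\}\le\mu\le1$. Then $|R(B)-R(A)|\le(1+K^2)\mu$. For $v\in\mathcal V$ and $x=|v-v_0|$,*

$$\big|\{Q_B(v)-Q_A(v)\}-\{R(B)-R(A)\}\big|\lesssim_K\min\{x\varpi(\mu),\,\mu\varpi(x)\}. \tag{A.3}$$

*The same holds with $\varpi(x)=x/\sigma$, $\sigma\le1$, if this modulus replaces $x^s$ in Assumption 1.*

*Proof.* Conditioning on $I(X)$ gives $|G_B-G_A|\le\mu$ and, on $\mathcal T$, $|G_B'-G_A'|\le K\mu$. Interpolate by $G_\lambda=(1-\lambda)G_A+\lambda G_B$, and let

$$t(\lambda,v)=F_\lambda^{-1}(v),\qquad Q(\lambda,v)=S_\lambda\{t(\lambda,v)\}.$$

Implicit differentiation gives $|\partial_vt|\le K$, $|\partial_\lambda t|\le K\mu$, and

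$$\partial_vQ=\Lambda:=\frac{S_\lambda'(t)}{F_\lambda'(t)}\in[0,K^2],\qquad\partial_\lambda Q=(S_B-S_A)(t)-\Lambda\,(F_B-F_A)(t).$$

The first two claims follow. Since $F_\lambda'\ge1/K$, the derivative bounds and the modulus of continuity also give

$$|\partial_vQ(1,v)-\partial_vQ(0,v)|\lesssim_K\mu+\varpi(\mu),\qquad|\partial_\lambda Q(\lambda,v)-\partial_\lambda Q(\lambda,v_0)|\lesssim_K\mu x+\mu\varpi(x).$$

Integrate the first inequality in $v$ and the second in $\lambda$, and use $y\le\varpi(y)$ on $[0,1]$. □

**Lemma A.4.** *On the event of Lemma A.2, the following hold for every $B\subseteq A$.*

*(a) $\Gamma(A,B)\le Q_B(v)-Q_A(v)$ for all $v\in(0,1)$ with $|v-v_0|\le\vartheta$.*

*(b) Under Assumption 1, $\Gamma(A,B)\ge R(B)-R(A)-w(A\setminus B)$, for a suitable constant $c_K$ in the definition of $w$.*

*Proof.* Assume $B\ne A$. For (a), continuity and Lemma A.2 show that $(F_A^{-1}(v),F_B^{-1}(v))$ is feasible. By (A.1), its objective in (3.1) is at most $Q_B(v)-Q_A(v)$.

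For (b), write $H=A\setminus B$, $\rho=\rho(H)$ and $\mu=\min\{1,\sum_{a\in H}\tilde p_a\}$. Then $\vartheta^2\le\rho$ and $\vartheta\sqrt\mu\le\rho$. We claim that

$$R(B)-R(A)-\Gamma(A,B)\lesssim_K\rho+\min\{\vartheta\varpi(\mu),\mu\varpi(\vartheta)\}. \tag{A.4}$$

The left side never exceeds $2+c_1(\rho+1)$. We may therefore assume that $\rho$, and hence $\vartheta$, is smaller than any chosen constant depending on $K$.

Let $(t,u)$ be feasible and put $v=F_A(t)$. Lemma A.2 gives $|v-v_0|\lesssim\vartheta$ and $|F_B(u)-v|\le2b^F$. Hence $|F_A(u)-F_A(t)|\le\mu+2b^F$, and (A.1) yields

$$b^F\lesssim\rho+\vartheta\sqrt{\mu+2b^F}\lesssim\rho+\sqrt{\rho\,b^F}.$$

Thus $b^F\lesssim\rho$. Both $v$ and $F_B(u)$ now lie in $\mathcal V$, so $t,u\in\mathcal T$. It follows that $|S_A(u)-S_A(t)|\le K^2(\mu+2b^F)$, and (A.1) gives $b^S\lesssim_K\rho$. The objective at $(t,u)$ is at least

$$S_B(u)-S_A(t)-2b^S\ge Q_B(v)-Q_A(v)-2K^2b^F-2b^S.$$

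Applying (A.3) proves (A.4).

The minimum in (A.4) is concave in $\mu$ and vanishes at zero, so it is subadditive. Also $\vartheta\sqrt{\tilde p_a}\le\tilde p_a$. The right side of (A.4) is therefore at most $\sum_{a\in H}\omega_\vartheta(\tilde p_a)$. □

### A.2 ORACLE INEQUALITY, LOWER BOUND, AND CERTIFICATION PROOFS

Bernstein's inequality with $x=3L$ shows that, except with probability $2De^{-3L}$,

$$|\hat p_a-p_a|\le p_a/2+6\vartheta^2\quad\text{for all }a.$$

On this event,

$$\max(p_a,\vartheta^2)\le\tilde p_a\le9p_a\quad(a\in A_1),\qquad p_a\le36\vartheta^2\quad(a\notin A_1). \tag{A.5}$$

Each $A_r$ depends only on earlier folds, so Lemma A.2 applies conditionally in every round. Let $\mathcal E$ be the event that (A.5) holds and that the conclusion of Lemma A.2 holds in every executed round. Its complement has probability at most $2De^{-3L}+ke^{-2L}\le\delta$. This does not use Assumption 1.

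**Proof of Theorem 4.1.** If $m=0$, then $n\le k\lesssim L$. The claim follows from Lemma A.3 and $p\le\sqrt n\,\omega_{1/\sqrt n}(p)$.

Otherwise work on $\mathcal E$ and put $d_r=w(A_r\setminus A_{r+1})$. The optimality of $A_{r+1}$ and both parts of Lemma A.4 give

$$R(A_{r+1})\le R(B)+(\kappa_r+1)d_r-\kappa_rw(A_r\setminus B)\qquad\text{for all }B\subseteq A_r. \tag{A.6}$$

If round $r+1$ is executed, use (A.6) in round $r$ with $B=A_{r+2}$, and in round $r+1$ with $B=A_{r+1}$. Since $w$ is additive,

$$R(A_{r+1})\le R(A_{r+2})+d_r-\kappa_rd_{r+1},\qquad R(A_{r+2})\le R(A_{r+1})+(\kappa_{r+1}+1)d_{r+1}.$$

Adding these and using $\kappa_r-\kappa_{r+1}=3$ gives

$$d_{r+1}\le d_r/2 .$$

Each pair in $A_1$ has weight between $c_K\vartheta^2$ and $2c_K\vartheta$. Hence $w(A_1)$ is at most $2Dn$ times the smallest weight. Since $2^{k-1}\ge4Dn$, some round $r\le k$ deletes nothing. In that round $\Gamma_r(A_r,B)\ge\kappa_rw(A_r\setminus B)\ge0$ for all $B\subseteq A_r$, so $\hat A=A_r$ is sound by Lemma A.4(a).

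Now use (A.6) with an optimal $B\subseteq A_1$ in round one, and with $B=A_r$ in later rounds. The deleted sets are disjoint, so

$$R(\hat A)\le\min_{B\subseteq A_1}R(B)+3k\,w(A_1).$$

By Lemma A.3, intersecting any mask with $A_1$ raises its risk by at most $(1+K^2)\sum_{a\notin A_1}p_a$. By (A.5), $p_a\le6\omega_\vartheta(p_a)$ outside $A_1$, and $\omega_\vartheta(\tilde p_a)\le9\omega_\vartheta(p_a)$ inside it. The excess risk is therefore $\lesssim_Kk\sum_a\omega_\vartheta(p_a)$. The result follows from $k\lesssim L$ and $1\le\vartheta\sqrt n\lesssim L$. □

For the lower bounds, say that $\Pi$ has an *$(N,\ell,\Delta)$ block system* if the following objects exist:

- disjoint sets $\mathcal B_1,\dots,\mathcal B_N$ of $\ell$ pairs each;
- an index $b\in\{0,\dots,N\}$, coupled with $I\sim\Pi$, such that for each $i\ge1$, $P(b=i)=\Delta$ and $\mathcal B_i\subseteq I$ whenever $b=i$.

**Lemma A.5.** *Let $\alpha\le1/6$ and $K\ge5/\alpha$. If $\Pi$ has an $(N,\ell,\Delta)$ block system, then*

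$$\varepsilon_n^*(\Pi)\gtrsim\alpha N\min\{\Delta,\ \ell\,\omega_{1/\sqrt n}(\Delta)\}.$$

*Proof.* By moving mass to $b=0$, we may assume that $1/\Delta$ is an integer, at the cost of a factor two. For a mask $A$, let $\nu_i=|A\cap\mathcal B_i|$, $\nu_0=0$ and $\nu(A)=\sum_i\nu_i$. Let $o(A)$ count the odd $\nu_i$.

*Step 1: the models.* Labels are $\pm1$. The predictor assigns probability $W>1/2$ to a label $\hat y$, so the scores are $1-W$ for $\hat y$ and $W$ for the other label. Write thresholds in $\mathcal T=[5/8,7/8]$ as $t=3/4+z/8$, with $|z|\le1$.

Call a prediction *sure* if $W$ is uniform on $[.9,.95]$, and *unsure* if $W$ is uniform on $[.55,.6]$. For thresholds in $\mathcal T$, these give sets of size one and two, respectively.

Fix $0<\epsilon\le\Delta/\ell$ and a smooth function $h$ with

$$h(\pm1)=0,\qquad|h'|\le1/2,\qquad|h'(z)-h'(z')|\le\pi|z-z'|^s.$$

Put $\beta=4\alpha/5$. The input contains $(I,b)$, an independent type, and the auxiliary variables that generate the following table.

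| Type | Mass | Prediction | Label |
|---|---|---|---|
| 1 | $4\beta$ | $\hat y=1$ and $W=3/4+Z/8$, where $Z$ has density $(1+h')/2$ on $[-1,1]$ | $Y=-1$ with probability $1/\{2+2h'(Z)\}$ |
| 2 | $\beta/2$ | sure, $\hat y=(-1)^{\nu_b}$ | $Y=1$ |
| 3 | $\beta/2$ | sure, specified below | specified below |
| 4 | $2\beta$ | $\hat y=1$; sure with probability $\{(\nu_b\bmod2)+\epsilon\nu_b/\Delta\}/2$, otherwise unsure | $Y=1$ |
| 5 | $1-7\beta$ | sure, $\hat y=1$ | $Y=1$ |

The scores depend on $A$ only through $A\cap I$. Write the error probability on type 3 as $1/2+\chi(A)$. We will always have $|\chi(A)|\le1/20$. Summing over types, the miscoverage at $z$ is

$$\beta\big[5/4-z+\{\Delta o(A)+\chi(A)\}/2\big],$$

and the mean set size is

$$1+2\beta\{1+z+h(z)\}+2\beta-\beta\{\Delta o(A)+\epsilon\nu(A)\}.$$

Since $\alpha=5\beta/4$, the calibrated threshold and the risk satisfy

$$z_A=\frac{\Delta o(A)+\chi(A)}2,\qquad2R(A)=1+4\beta+\beta\{\chi(A)+2h(z_A)-\epsilon\nu(A)\}. \tag{A.7}$$

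Here $z_A\in[-1/4,3/4]$ and $F_A(t)=v_0+\beta(z-z_A)$. Conditionally on $I$, the derivatives of $F_A$ and $S_A$ in $t$ are $8\beta$ and $8\beta\{1+h'(z)\}$. Assumption 1 therefore holds for $K\ge5/\alpha$.

Within each construction below, only the labels on type 3 vary, with $P(Y=-1\mid X)=1/2+\zeta(X)$. Let $P_0$ be the model with $\zeta=0$. By Pinsker's inequality, the $n$-sample total variation distance from $P_0$ is at most $(n\,\mathbb E\zeta^2)^{1/2}$. Suppose a procedure satisfies (2.1).

*Step 2: the recalibration term.* On type 3, take $\hat y=1$ and a constant $\zeta$, so that $\chi(A)=\zeta$. Set

$$\theta_0=\frac1{\lceil20\sqrt n\rceil},\qquad\tau=\max\{\Delta,\theta_0\},\qquad h(z)=\frac{\tau^{1+s}}{4\pi}\sin\frac{2\pi z}\tau,\qquad\gamma=\frac{\min\{\theta_0\Delta^s,\Delta\theta_0^s\}}{2\pi}.$$

This $h$ is admissible because $1/\tau$ is an integer. We choose a list of at most three values of $\zeta$ with two properties:

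- for every mask, $h(z_A)$ averages to zero over the list;
- deleting any retained block pair lowers $2h(z_A)$ by at least $\gamma$ for some listed value.

If $\Delta\ge\theta_0$, take $\zeta=\pm\theta_0/2$. Then

$$2h(z_A)=\frac{\Delta^{1+s}}{2\pi}(-1)^{\nu(A)}\sin(\pi\zeta/\Delta).$$

This has magnitude at least $\gamma$, and it changes sign with $\zeta$ and with each deletion.

If $\Delta<\theta_0$, take $\zeta\in\{0,\pm2\theta_0/3\}$. These values give three equally spaced phases, so the average vanishes. A deletion moves $z_A$ by $\pm\Delta/2$. It changes $2h(z_A)$ by

$$\frac{\theta_0^{1+s}}\pi\sin\Big(\frac{\pi\Delta}{2\theta_0}\Big)\cos\varphi,$$

where $\varphi$ also runs over three equally spaced phases. One of them has $\cos\varphi\le-1/2$, and the change is then at most $-\gamma$.

Choose $\epsilon=\min\{\gamma/2,\Delta/\ell\}$. By (A.7), every mask with $\nu(A)\ge1$ is strictly improved by a single deletion in some listed model. Each listed model is within total variation $1/20$ of $P_0$, so

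$$P_0\{\nu(\hat A)\ge1\}\le3(\delta+1/20)\le9/20.$$

Thus $R(\hat A)=R(\emptyset)$ with probability at least $1/2$ in every listed model. Averaging (A.7) over the list shows that one of them has $R(\emptyset)-R([D])\ge\beta\epsilon N\ell/2$. Hence $\varepsilon\ge\beta\epsilon N\ell/2$.

*Step 3: the sampling term.* Take $h=0$. On type 3, let $\hat y=(-1)^{\nu_b}$. Put

$$\zeta_*=\min\{1,(n\Delta)^{-1/2}\}/20,\qquad\epsilon=\min\{\Delta\zeta_*,\Delta/\ell\}.$$

For block $i$, consider the two models $\zeta(X)=\pm\zeta_*\mathbf 1\{b=i\}$. Each is within total variation $1/20$ of $P_0$, and $\chi(A)=\pm\Delta\zeta_*(-1)^{\nu_i}$. By (A.7), a mask with $\nu_i\ge1$ is strictly improved by a single deletion in one of them. Therefore

$$P_0\{\hat A\cap\mathcal B_i\ne\emptyset\}\le2(\delta+1/20)\le3/10 .$$

Markov's inequality gives $P_0\{\nu(\hat A)\le N\ell/2\}\ge2/5>\delta$. By (A.7) under $P_0$, we obtain $\varepsilon\ge\beta\epsilon N\ell/4$.

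The larger of the bounds in Steps 2 and 3 proves the lemma. □

**Proof of Theorem 4.2.** Write $\omega=\omega_{1/\sqrt n}$, so that $\Psi=\min\{1,D\omega(q/D)\}$. Concavity and $\sum_ap_a\le q$ give $\Omega_n(\Pi)\le D\omega(q/D)$. Theorem 4.1, together with the option of returning $\emptyset$, proves both upper bounds.

For the worst-case lower bound, form $\lfloor M/q\rfloor$ disjoint groups of $q$ experts in each cell, and propose one of these groups uniformly. This is a block system with $\ell=q$, $N=J\lfloor M/q\rfloor\ge D/(2q)$ and $\Delta=1/N\ge q/D$. Lemma A.5 gives $\varepsilon_n^*(\Pi)\gtrsim\alpha\Psi$.

For an arbitrary $\Pi$, order the pairs so that $p_1\ge\dots\ge p_D$, and fix $N$ with $p_N>0$. Given $I$, set $b=i$ with probability $p_N/(qp_i)$ for each $i\in I\cap[N]$, and otherwise set $b=0$. This is an $(N,1,p_N/q)$ block system. Since $\omega(p)\le2p$ and $\omega(p/q)\ge\omega(p)/q$, Lemma A.5 gives $\varepsilon_n^*(\Pi)\gtrsim\alpha N\omega(p_N)/q$. Now use

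$$\Omega_n(\Pi)\le\log(eD)\max_NN\omega(p_N).$$

Each construction in Lemma A.5 fixes the law of $X$ and uses only single deletions, which proves the last assertion. □

**Proof of Proposition 4.3.** There is nothing to compare if $\hat A=\emptyset$. Otherwise the final audit has $\Gamma(\hat A,B)\ge0$ for all $B\subseteq\hat A$, and the first claim follows on $\mathcal E$ from Lemma A.4(a).

Let $i_\alpha=\lceil(n_{\rm cal}+1)v_0\rceil$. If $i_\alpha>n_{\rm cal}$, all prediction sets are full. Otherwise $\mathbb E|\hat C_B(X)|=C\,\mathbb EQ_B(U_*)$ for every fixed $B$, where $U_*$ is the $i_\alpha$th order statistic of $n_{\rm cal}$ uniform variables. Since $\vartheta^2\ge4L/n\ge16/n$, we have $|i_\alpha/n_{\rm cal}-v_0|\le2/n_{\rm cal}\le\vartheta/2$. The Dvoretzky–Kiefer–Wolfowitz inequality gives

$$P(|U_*-v_0|>\vartheta)\le2e^{-n_{\rm cal}\vartheta^2/2}\le2e^{-2L}\le\delta^2/n^2 .$$

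As $0\le Q_B\le1$, the second claim follows. The mask is chosen before calibration, so the usual split conformal coverage guarantee applies (Lei et al., 2018). □

**Proof of Proposition 4.4.** Perturbation replaces each conditional or marginal function $G$ by $G^\sigma(t)=\sigma^{-1}\int_0^\sigma G(t-y)\,dy$. On $[t_-+\sigma,t_+]$, its derivative $\{G(t)-G(t-\sigma)\}/\sigma$ keeps the original bounds and is $K/\sigma$-Lipschitz. The endpoint margins are at least $1/K-K\sigma\ge1/(2K)$. Hence Assumption 1 holds with constant $2K$ and modulus $\varpi(x)=x/\sigma$.

By (A.4), Lemma A.4(b) holds for $R^\sigma$ with

$$w(H)=c_K'\sum_{a\in H}\big\{\vartheta\sqrt{\tilde p_a}+\vartheta\tilde p_a/\sigma\big\}.$$

The total weight is at most $2D/(\vartheta\sigma)\le2Dn$ times the smallest, so the proof of Theorem 4.1 applies. It gives soundness and

$$R^\sigma(\hat A)-\min_BR^\sigma(B)\lesssim_Kk\vartheta\big\{\sqrt{qD}+q/\sigma\big\}.$$

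Let $t_B=F_B^{-1}(v_0)$, which is at least $1/K^2$ from the ends of $\mathcal T$. The perturbed threshold lies in $[t_B,t_B+\sigma]$, so $R^\sigma(B)$ lies between $S_B(t_B-\sigma)$ and $S_B(t_B+\sigma)$. Thus $|R^\sigma(B)-R(B)|\le K\sigma$. Substituting $\sigma=\sqrt q\,n^{-1/4}$ and $k\vartheta\lesssim L^2/\sqrt n$ completes the proof. □

### A.3 SCOPE OF THE GUARANTEES

The upper bounds apply to any score that depends on the mask only through the surviving proposals. This includes adaptive prediction set scores and the disagreement factor of ROUTECP.

The lower-bound scores can be produced by a renormalized mixture with an unrestricted prediction head. Take linearly independent constant expert outputs, and let the target backbone encode $x$ in complementary coordinates. The routed representation then determines both $x$ and the surviving experts, so the head can output the probabilities in Lemma A.5. More restricted architectures may have a smaller price.
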